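\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage[american]{babel}
\usepackage{cite}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Convergent Basis Function Approximations of Linear-Quadratic Control Problems with Polyhedral Constraints Active at the Setpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

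\begin{abstract}
We study the basis function approximations of Muehlebach and D'Andrea to the continuous-time constrained linear quadratic regulator. The plant is an arbitrary linear time-invariant system, and the constraints form an arbitrary polyhedron containing the origin, possibly on its boundary. A set of poles is constructed from the invariant zeros of the constraints that are active at the origin. If the bases eventually contain each of these poles with every multiplicity, then the upper approximation becomes feasible and both bounds converge to the optimal cost, at every initial state in the relative interior of the feasible set. Neither controllability nor a constraint qualification is needed. The result follows from a density theorem for exponential polynomial solutions of linear differential inequalities. Examples show that Laguerre functions can give a wrong finite limit, that infinitely many distinct poles can be necessary, and that with a second-order cone constraint every basis of decaying exponential polynomials can fail.
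\end{abstract}

\section{Introduction}
Model predictive control (MPC) rests on finite dimensional approximations of an infinite-horizon optimal control problem. In \cite{MD1,MD2}, Muehlebach and D'Andrea keep the infinite horizon and restrict the trajectories to the span of basis functions with $\dot\tau=M\tau$. This yields a decreasing sequence of upper bounds on the optimal cost, each attained by a feasible trajectory. A Galerkin relaxation yields an increasing sequence of lower bounds, see also \cite{MD3}. The central question is whether the two sequences meet. In \cite[Prop.~3.6]{MD2}, this is deduced from completeness of the basis and from two hypotheses on the approximations themselves: the upper approximation is eventually feasible, and the inner and outer constraint sets agree in the limit. It is left open which problems admit such a basis, and how $M$ should be chosen.

The difficulty is that the constraint sets in \cite{MD2} are only required to contain the origin. If the origin is an interior point, the constraints eventually become inactive, which is the basis of the classical theory \cite{SR}. One-sided actuators and steady-state optimization, however, place the setpoint on the boundary \cite{RR}. The constraints may then act forever, their slacks may decay at different rates, and an arbitrarily small change to the tail of a trajectory can make it infeasible. The closest result we know of is that of Pannocchia, Wright, and Rawlings \cite{PWR}, who obtain convergent upper and lower bounds in discrete time when input constraints are active at the steady state. When state constraints are active as well, the spectral stabilizability tests of \cite{EC} require an additional domain condition. For general polyhedral relations in discrete time, the existence of some infinite trajectory has recently been shown to be decidable \cite{Loop1,Loop2}. That question involves neither a prescribed initial state nor a cost.

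Here we answer the convergence question for all linear time-invariant plants and all polyhedra containing the origin, for initial states in the relative interior of the feasible set. We show that every feasible square integrable trajectory is a limit of feasible exponential polynomials whose exponents lie in an explicit set. This is a counterpart, for systems of ordinary differential inequalities on the half-line, of Malgrange's approximation theorem for differential equations \cite{Mal}. The results are qualitative, and no rate of convergence is claimed.

The proof uses several classical ideas: Landau's theorem on Laplace transforms of positive functions, M.~Riesz's extension of positive functionals, and Bochner--Fej\'er summation. Testing positivity in a polynomial module at real points and through leading terms is in the spirit of \cite{EMT}. The main additional ingredient is a trace inequality, Prop.~\ref{P:trace}, which controls the product of costate and state at infinity using only averages of multipliers and slacks.

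\section{Problem Formulation}\label{S:prob}
We write $z=(x,u)$, with $x(t)\in\R^n$ and $u(t)\in\R^m$, and consider
\begin{align}
\begin{split}
J_\infty(x_0):=&\inf \tfrac12\|x\|_2^2+\tfrac12\|u\|_2^2\\
&\text{s.t. } \dot x=Ax+Bu,\quad Cz\le b \quad\text{a.e. on } [0,\infty),\quad z\in L^2,\quad x(0)=x_0,
\end{split}\label{eq:Jinf}
\end{align}
where $b\ge0$. Inequalities between vectors are understood entrywise. This includes the problem of \cite{MD2} with polyhedral sets $\mathcal X$ and $\mathcal U$. A trajectory is called \emph{feasible} if it satisfies the constraints of \eqref{eq:Jinf} for some initial state. The convex set on which $J_\infty$ is finite is denoted by $\F$, and its relative interior by $\ri\F$.

Let $V_s$ be the span of the first $s$ basis functions $\tau^s=(\tau_1,\dots,\tau_s)$. Following \cite{MD2}, we assume:
\begin{itemize}
\item[A1)] The basis functions are linearly independent.
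\item[A2)] $\dot\tau^s=M_s\tau^s$ for a Hurwitz matrix $M_s$.
\end{itemize}
The eigenvalues of $M_s$ are called poles. Since complex poles enter in pairs, $s$ ranges over an unbounded set of integers for which A2) holds.

\subsection{Resulting optimization problems}
The upper bound $J_s(x_0)$ is the value of \eqref{eq:Jinf} when all entries of $z$ are restricted to $V_s$. The inequalities are imposed for all times, which corresponds to the largest constraint sets allowed in \cite{MD2}. For the lower bound we use the form given in \cite{MD3},
\begin{align}
\begin{split}
\tilde J_s(x_0):=&\inf_{z\in L^2} \tfrac12\|z\|_2^2\\
&\text{s.t. }\int_0^\infty \big(\dot\varphi\, x+\varphi\,(Ax+Bu)\big)\dt+\varphi(0)x_0=0\quad\forall\varphi\in V_s,\\
&\phantom{\text{s.t. }}\int_0^\infty\varphi\,(b-Cz)\dt\ge0\quad\forall \varphi\in V_s,\ \varphi\ge0 .
\end{split}\label{eq:low}
\end{align}
By construction, $J_s$ decreases with $s$, $\tilde J_s$ increases, and $\tilde J_s\le J_\infty\le J_s$.

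\subsection{Choice of the poles}
Let $\mathcal A:=\{i: b_i=0\}$ index the constraints that are active at the origin. For each $I\subset\mathcal A$, including $I=\emptyset$, split the corresponding rows of $C$ as $C_I=(C_{x,I}\ \ C_{u,I})$ and form
\begin{equation*}
P_I(\zeta):=\begin{pmatrix}\zeta I_n-A&-B\\ C_{x,I}&C_{u,I}\end{pmatrix}.
\end{equation*}
A polynomial matrix \emph{loses rank} at $\zeta\in\mathbb C$ if its rank there is below its generic rank. Let $Z$ be the finite set of points at which some $P_I$ loses rank, that is, the set of their invariant zeros. Removing the real parts of these zeros from $(-\infty,0)$ leaves finitely many open intervals, which we call \emph{gaps}. The set $\Sigma$ consists of
\begin{itemize}
\item[P1)] all $\zeta\in Z$ with $\re\zeta<0$,
\item[P2)] one arbitrarily chosen point from each gap,
\item[P3)] for each real $\lambda\in Z$ with $\lambda<0$, the points of $\lambda+\ii\Gamma_\lambda$, where $\Gamma_\lambda$ is the additive group generated by $\{\omega\in\R:\lambda+\ii\omega\in Z\}$.
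\end{itemize}
Thus $\Sigma$ is finite unless a negative real zero has the same real part as a nonreal zero. Let $\E$ be the space of real-valued finite linear combinations of the functions $t^ke^{\zeta t}$, $k\ge0$, $\zeta\in\Sigma$. Our only further assumption is
\begin{itemize}
\item[A3)] Every element of $\E$ belongs to some $V_s$.
\end{itemize}
Since $\Sigma$ is countable and symmetric under conjugation, bases fulfilling A1)--A3) always exist. If $(A,B)$ is controllable and $b>0$, then $Z$ is empty and any Laguerre basis will do.

\section{Main results}\label{S:main}
We will prove the following two theorems.

\begin{theorem}\label{T:main}
Let $A$, $B$, $C$, and $b\ge0$ be arbitrary, and let Assumptions A1)--A3) hold. On every compact subset of $\ri\F$, the cost $J_s$ is finite for all large $s$, and both $J_s$ and $\tilde J_s$ converge uniformly to $J_\infty$. The minimizers corresponding to $J_s$ converge in $L^2$ to the minimizer of \eqref{eq:Jinf}, uniformly on the same sets.
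\end{theorem}

\begin{theorem}\label{T:dense}
Let $A$, $B$, $C$, and $b\ge0$ be arbitrary. Every feasible trajectory is an $L^2$-limit of feasible trajectories with entries in $\E$.
\end{theorem}

The initial state is allowed to vary in Thm.~\ref{T:dense}. The proof moves through the decay rates from slow to fast. At each stage, either some slacks are dominated by a nonnegative solution and are removed from the problem, or the remaining slacks are shown to decay faster. The main work is needed at the endpoints of the gaps, see Prop.~\ref{P:crit}.

\subsection{Auxiliary results}
Let $D:=\dd/\dd t$ and let $R$ be a real polynomial matrix. A \emph{solution} of $R$ is a smooth vector function $y$ on $[0,\infty)$ with $R(D)y=0$. Wherever the Laplace transform $\hat y$ converges absolutely, $R\hat y$ equals a fixed polynomial vector. After unimodular row operations and removal of zero rows, we may assume that $R$ has full row rank. Its Smith form is then $R=U\,(\diag(d_l)\ \ 0)\,V$ with $U$ and $V$ unimodular, see \cite{PW}. Hence $y$ is a solution exactly when the leading entries of $V(D)y$ are annihilated by the $d_l(D)$. The other entries are \emph{free}. In particular, every solution extends to a solution on $\R$.

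Let $Z(R)$ be the set of points at which some set of columns of $R$ loses rank. It contains the roots of the $d_l$ and of all nonzero maximal minors. It is unchanged by unimodular row operations and can only shrink when columns are deleted.

Let $\Sw$ be the Fr\'echet space of smooth functions on $[0,\infty)$ which, together with all their derivatives, decay faster than every power of $t$. We set $\Sw_r:=e^{rt}\Sw$ and $\E_r:=\E\cap\Sw_r$, and use the same symbols for vector functions. The letters $c$ and $c'$ denote positive constants that may change from line to line. Three elementary facts are used repeatedly.
\begin{itemize}
\item[F1)] For $\lambda<r$, the functions $t^ke^{\lambda t}$, $k\ge0$, span a dense subspace of $\Sw_r$. Indeed, the Laplace transform of a continuous functional annihilating them vanishes to infinite order at an interior point of its domain.
\item[F2)] Let $\delta_j:=2^{-j}\delta_0$ with $\delta_0>0$. For $h\in\Sw$ there are $c_j\ge0$ with $|h(t)|\le\sum_{j\ge1}c_je^{-\delta_jt}$, such that for each $N$ the sum $\sum_j2^{jN}c_j$ is a continuous seminorm of $h$. Take for $c_j$ the supremum of $3|h|$ over $[1/\delta_{j-1},1/\delta_j]$, or over $[0,1/\delta_1]$ if $j=1$.
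\item[F3)] \emph{Smoothing} replaces $y$ by $\int\chi(\theta)y(\cdot+\theta)\,\dd\theta$, where $\chi$ is a smooth probability density with compact support in $(0,1)$. It preserves solutions and linear inequalities and creates no new exponents. It maps $L^2$ continuously into $L^2\cap L^\infty$, and $L^1(e^{-\eta t}\dd t)$ continuously into $\Sw_r$ for $r>\eta$. As the support of $\chi$ shrinks to $0$, the smoothed function tends to $y$ in $L^2$, $L^1(e^{-\eta t}\dd t)$, or $\Sw_r$, whenever $y$ lies in that space.
\end{itemize}

We start with the elimination of variables. If the unknowns are split as $(v,y)$, row operations bring $R$ to the form
\begin{equation}
\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\text{ of full row rank}.\label{eq:elim}
\end{equation}
If a set of columns of $R_{22}$ loses rank at $\zeta$, then so does the same set of columns of $R$ taken together with all columns belonging to $v$. In particular, $Z(R_{22})\subset Z(R)$.

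\begin{proposition}\label{P:lift}
1) There is a continuous linear map $L$ on $\Sw_r$ such that $(Ly,y)$ solves $R$ whenever $y\in\Sw_r$ solves $R_{22}$.\\
2) Let $r$ be the right endpoint of a gap, and let $R_{11}$ lose rank only on $Z$. Suppose that $(v,y)\in\Sw_r$ solves $R$, and that solutions $y^k\in\E_r$ of $R_{22}$ converge to $y$ in $\Sw_r$. Then there are $v^k\in\E_r$ converging to $v$ in $\Sw_r$ such that $(v^k,y^k)$ solves $R$.
\end{proposition}
\begin{proof}
A continuous right inverse of $D-\zeta$ on the complexification of $\Sw_r$ is obtained by integrating from $0$ if $\re\zeta<r$, and from $\infty$ otherwise. Using the Smith form and taking real parts, we obtain a continuous right inverse of $R_{11}(D)$. Applying it to $-R_{12}(D)y$ defines $L$.

On exponential polynomials, a new exponent $\zeta$ appears only if $\re\zeta<r$ and $R_{11}$ loses rank at $\zeta$. Under the hypotheses of 2), $L$ therefore preserves $\E_r$, by P1). The function $v-Ly$ solves $R_{11}$. In Smith coordinates, its leading entries lie in $\E_r$. Its free entries are limits of elements of $\E_r$, by P2) and F1). Adding the resulting approximations to $Ly^k$ gives $v^k$.
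\end{proof}

Next we describe what can happen between two zeros. The second alternative is a variant of Landau's theorem.

\begin{proposition}\label{P:alt}
Let the interval $(r',r)$, $-\infty\le r'<r<\infty$, contain no point of $Z(R)$. Then one of the following holds.\\
1) There is a polynomial vector $g\neq0$ with $Rg=0$ whose nonzero entries are positive on $(r',r)$.\\
2) For all $\lambda\in(r',r)$, the kernel of $R(\lambda)$ contains no nonzero nonnegative vector, and every nonnegative solution $y\in\Sw_r$ has $\hat y(\lambda)<\infty$. If $r'=-\infty$, the only such solution is $y=0$.
\end{proposition}
\begin{proof}
A nonnegative vector in a subspace of $\R^q$ is a sum of nonnegative elementary vectors of that subspace, that is, nonzero vectors of minimal support \cite{Rock}. Fix $\lambda\in(r',r)$. By Cramer's rule, an elementary vector of $\ker R(\lambda)$ is a multiple of $g(\lambda)$, where $Rg=0$ and the nonzero entries of $g$ are signed maximal minors of $R$. An elementary vector of the row space is a multiple of a row of $\operatorname{adj}(R_S)R$ evaluated at $\lambda$, for a square submatrix $R_S$. The nonzero entries of this row are again signed maximal minors. All these minors have constant sign on $(r',r)$.

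Thus 1) holds if $\ker R(\lambda)$ contains a nonzero nonnegative vector. Otherwise the row space contains a positive vector, by Gordan's theorem. We then obtain a polynomial combination $a$ of the rows of $R$ whose entries $a_i$ are all positive on $(r',r)$. This proves the first assertion of 2), and $\sum_ia_i(D)y_i=0$ for every solution.

Let $\lambda\in(r',r]$ be such that $e^{-\lambda t}y$ has finite moments of all orders, as is the case for $\lambda=r$. Write $a_i(\lambda-\delta)=\sum_{l\ge l_i}a_{il}\delta^l$ with $a_{il_i}>0$. Let $f_N$ be the Taylor polynomial of degree $N$ of $e^{\delta t}$. Since $0\le D^{l+1}f_N\le\delta D^lf_N$, a sufficiently small $\delta>0$ gives
\begin{equation*}
a_i(\lambda-D)f_N\ge\tfrac12a_{il_i}D^{l_i}f_N\qquad\text{for all $i$ and $N$.}
\end{equation*}
Integration by parts, after cutting off the test function $e^{-\lambda t}f_N$ at large times, shows that $\sum_i\int e^{-\lambda t}y_i\,a_i(\lambda-D)f_N\dt$ equals a boundary term at $t=0$. This term is bounded in $N$, so monotone convergence yields $\hat y(\lambda-\delta)<\infty$. For $\lambda<r$ all $l_i$ vanish, and $\delta$ can be chosen uniformly on compact subsets of $(r',r)$. Repeating the argument at $\lambda-\delta/2$ therefore exhausts the interval.

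If $r'=-\infty$, then $a\hat y$ is a polynomial on all of $\R$. Hence $\hat y(\lambda)$ grows at most polynomially as $\lambda\to-\infty$, which forces $y=0$.
\end{proof}

Multipliers and slacks will be controlled only through their integrals over long intervals. In general this says nothing about the integral of their product, since both may concentrate on the same small set. The following result closes this gap by using the finite dimension of the state.

\begin{proposition}\label{P:trace}
Let $\nu$ be a smooth vector function on $\R$ that vanishes for $t\le0$ and satisfies $\int\nu\T v\dt=0$ for all compactly supported solutions $v$. Let $\xi_v(t)$ be the vector, of dimension $d$, that lists the derivatives of $v$ up to the degree of $R$. There is a smooth function $p$, vanishing for $t\le0$, such that
\begin{equation}
D(p\T\xi_v)=\nu\T v\label{eq:lagr}
\end{equation}
for every real or complex solution $v$. Moreover, the means $m_j(v):=2^{-j}\int_{2^j}^{2^{j+1}}p\T\xi_v\dt$ satisfy
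\begin{equation}
|m_{j+1}(v)-m_j(v)|\le\frac{2d}{2^{j}}\sum_i\int_{2^j}^{2^{j+2}}|\nu_i|\dt\int_{2^j}^{2^{j+2}}|v_i|\dt .\label{eq:trace}
\end{equation}
\end{proposition}
\begin{proof}
The entries of $V^{-1}(-D)\T\nu$ that correspond to free variables vanish by hypothesis. For the others we invert $d_l(-D)$ with zero initial data. This gives $\nu=R(-D)\T\varphi$ with $\varphi$ smooth and zero for $t\le0$. Then \eqref{eq:lagr} is Lagrange's identity, with $p$ composed of derivatives of $\varphi$.

Let $T=2^j$, $W=[T,4T]$, and $h\in\{T,2T\}$. Applying \eqref{eq:lagr} to shifts of $v$ gives, for $t,t'\in[T,2T]$,
\begin{equation*}
K_h(t,t'):=p(t+h)\T\xi_v(t'+h)-p(t)\T\xi_v(t')=\int_0^h\nu(t+\theta)\T v(t'+\theta)\,\dd\theta .
\end{equation*}
The first expression shows that the integral operator $K_h$ on $L^2[T,2T]$ has rank at most $2d$ and trace $\int K_h(t,t)\dt$. The second shows that $|K_h(t,t')|\le\gamma(t-t')$, where
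\begin{equation*}
\gamma(t):=\sum_i\int_\R(1_W|\nu_i|)(t+\theta)\,(1_W|v_i|)(\theta)\,\dd\theta .
\end{equation*}
By Young's inequality, the operator norm of $K_h$ is at most $\|\gamma\|_1=\sum_i\int_W|\nu_i|\int_W|v_i|$. Hence $|\operatorname{tr}K_h|\le2d\|\gamma\|_1$. The result follows from $m_{j+1}-m_j=(\operatorname{tr}K_T+\operatorname{tr}K_{2T})/(2T)$.
\end{proof}

\subsection{Passing a critical decay rate}
We now treat an endpoint of a gap, normalized to the rate zero. Part a) below passes from square integrability to rapid decay. Part b) is used at the other endpoints, where persistent terms have to be retained.

\begin{proposition}\label{P:crit}
Let $y\ge0$ be a solution of $R$.\\
a) If $y\in L^2$, then $y$ is an $L^2$-limit of nonnegative solutions in $\Sw$.\\
b) Suppose that, for all small $\epsilon>0$, $\hat y(\epsilon)$ is finite and $\ker R(\epsilon)$ contains no nonzero nonnegative vector. Let $\eta>0$, and let $\Gamma$ be the group generated by $\Omega:=\{\omega\in\R:\ii\omega\in Z(R)\}$. Then there is an index set $I_+$, empty unless $0\in Z(R)$, such that $y$ is a limit in $L^1(e^{-\eta t}\dd t)$ of nonnegative functions $\sigma+\rho$ with the following properties:
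\begin{itemize}
\item $\rho$ is a solution in $\Sw$;
\item $\sigma$ is an exponential polynomial solution with exponents in $\ii\Gamma$, and $\sigma_i=0$ for $i\notin I_+$;
\item $\inf_{t\ge0}(\sigma_i+\rho_i)>0$ for $i\in I_+$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat both parts together, and set $\kappa:=1/2$ in case a) and $\kappa:=0$ in case b). After smoothing $y$, we may assume that every entry with finite moments of all orders lies in $\Sw$.

\medskip\noindent\emph{Step 1: Orders of growth.}
In case a), let $I_+:=\emptyset$ and $\sigma^*:=0$. In case b), the set $\{v\ge0:R(\epsilon)v=R(\epsilon)\hat y(\epsilon)\}$ is a polytope containing $\hat y(\epsilon)$. Its vertices are the nonnegative basic solutions. Basic solutions are rational in $\epsilon$, so the same ones are nonnegative for all small $\epsilon>0$. Their sum $v^*$ is rational, has poles only in $Z(R)$, and satisfies $\hat y(\epsilon)\le v^*(\epsilon)$. Since $Rv^*$ is a polynomial,
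\begin{equation*}
\sigma^*(t):=\operatorname{Res}_{\zeta=0}v^*(\zeta)e^{\zeta t}
\end{equation*}
is a polynomial solution. Let $I_+$ index its nonzero entries, and let $w_i$ be their degrees. The leading coefficients are positive. After shifting $\sigma^*$ in time we therefore have
\begin{equation}
\sigma^*_i(t)\ge c(1+t)^{w_i},\qquad \hat y_i(\epsilon)=O(\epsilon^{-w_i-1}),\qquad i\in I_+,\label{eq:plus}
\end{equation}
while $y_i\in L^1$ for $i\notin I_+$.

In both cases, let $I_0:=\{i\notin I_+:y_i\in\Sw\}$, and let $I_-$ contain the remaining indices. Write $\I f(t):=\int_t^\infty f$. For $i\in I_-$, let $k_i$ be the largest $k\ge0$ for which $\I^ky_i$ is in $L^2$ (case a), or is finite (case b). It exists because $y_i$ has an infinite moment, and $k_i\ge1$ in case b). We set $w_i:=-k_i$.

By Prop.~\ref{P:lift}, some solution $y^0\in\Sw$ agrees with $y$ on $I_0$. We now delete the columns and entries in $I_0$, and restore full row rank. Both $y':=y-y^0$ and $\sigma^*$ solve the reduced matrix, which is again called $R$. Let $\G$ be the space of real vector functions obtained by adding to $\Sw$, in each entry $i\in I_+$, the combinations of $t^ke^{\ii\omega t}$ with $k\le w_i$ and $\omega\in\Gamma$. It suffices to show that $y'$ lies in the closure of
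\begin{equation*}
\mathcal K:=\{v\in\G: R(D)v=0,\ v\ge-y^0\}.
\end{equation*}
Indeed, with $v$ extended by zero on $I_0$, the functions $v+y^0+\epsilon\sigma^*$ have the required form.

We need one more piece of notation. For $\omega\in\R$, let $\Delta(\zeta):=\diag((\zeta-\ii\omega)^{-w_i})$. The Smith--McMillan form gives $R\Delta=\tilde U\tilde R$, where $\tilde U$ is an invertible rational matrix and $\tilde R$ is a polynomial matrix with a polynomial right inverse $\tilde R^+$. These matrices are real if $\omega=0$. For $i\in I_-$ with $k_i\ge1$, let $Q_i$ be the Taylor polynomial of degree $k_i-1$ of $\hat y'_i$ at $\ii\omega$; the moments defining it are finite. Let $Q_i:=0$ otherwise, and put
\begin{equation*}
f:=\Delta^{-1}(\hat y'-Q).
\end{equation*}
Here $\hat y'$ denotes the transform of $y'$. Then, as $\epsilon\downarrow0$,
\begin{equation}
\tilde Rf\text{ is rational},\qquad \epsilon f(\ii\omega+\epsilon)=O(1),\qquad \epsilon f_i(\ii\omega+\epsilon)\to0\quad(i\in I_-).\label{eq:f}
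\end{equation}
The estimates follow from \eqref{eq:plus} on $I_+$, from Taylor's theorem if $k_i\ge1$, and from the Cauchy--Schwarz inequality if $k_i=0$.

\medskip\noindent\emph{Step 2: A family of positive solutions.}
Take $\omega=0$, so that $(-1)^{k_i}f_i$ is the transform of $\I^{k_i}y_i'$ for $i\in I_-$. We show that some $h_0\in\ker\tilde R(0)$ has $(-1)^{k_i}h_{0,i}>0$ for all $i\in I_-$.

If not, Gordan's theorem gives numbers $a_i\ge0$, not all zero and supported on $I_-$, such that the vector with entries $(-1)^{k_i}a_i$ lies in the row space of $\tilde R(0)$. For $Y:=\sum_ia_i\I^{k_i}y'_i$ it follows that
\begin{equation*}
\hat Y(\epsilon)=\varrho(\epsilon)+O(\epsilon|f(\epsilon)|)
\end{equation*}
with $\varrho$ rational. By \eqref{eq:f}, $\epsilon\varrho(\epsilon)\to0$. Hence $\varrho$ is regular at $0$ and $\hat Y(\epsilon)$ is bounded. Since $y\ge0$ and $y^0\in\Sw$, the function $\I^{k_i}y_i$ is integrable whenever $a_i>0$. In case b) this contradicts the choice of $k_i$.

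In case a) we have $f\in L^2(0,1)$, because the Laplace transform is bounded on $L^2(0,\infty)$. The transform of $\I Y$ equals $(\hat Y(0)-\hat Y(\epsilon))/\epsilon=O(1+|f(\epsilon)|)$, and so lies in $L^2(0,1)$. The same then holds for the transform of $H:=\I^{k_i+1}y_i$ if $a_i>0$. As $H$ is nonnegative and decreasing, $H(1/\epsilon)/\epsilon\le2\hat H(\epsilon)$. Thus $H\in L^2$, which again contradicts the choice of $k_i$.

Now let $g:=\Delta(h_0-\tilde R^+\tilde Rh_0)$, so that $Rg=0$. For $i\in I_-$ we have $g_i(-\delta)\ge c\delta^{k_i}$ when $\delta>0$ is small. For $i\in I_+$, the entry $g_i$ has a pole of order at most $w_i$ at $0$. The function $g(\zeta)e^{\zeta t}$ is a solution for each $\zeta\ne0$, and so are its Laurent coefficients at $\zeta=0$. We subtract its principal part in $\zeta$ and evaluate at $\zeta=-\delta$. This leaves the entries in $I_-$ unchanged, and turns $\zeta^{-l}e^{\zeta t}$ into a function bounded by $t^l/l!$. Adding a fixed multiple of $\sigma^*$ yields solutions $v^\delta\in\G$, $0<\delta\le\delta_0$, with
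\begin{equation}
c\,\delta^{k_i}e^{-\delta t}\le v_i^\delta\le c'e^{-\delta t}\quad(i\in I_-),\qquad 0\le v_i^\delta\le c'(1+t)^{w_i}\quad(i\in I_+).\label{eq:vdelta}
\end{equation}
Each $v^\delta$ is a multiple of $e^{-\delta t}$ plus a polynomial, with coefficients bounded by a fixed power of $1/\delta$. A series in the $v^{\delta_j}$ whose coefficients decay faster than every power of $\delta_j$ therefore lies in $\G$. By F2) and \eqref{eq:plus}, every element of $\G$ is bounded above by a solution in $\G$. In particular, $\mathcal K$ is nonempty.

\medskip\noindent\emph{Step 3: Multipliers.}
Suppose that $y'$ is not in the closure of $\mathcal K$, and write $\langle\phi,v\rangle:=\int_0^\infty\phi\T v\dt$. Then $\langle\phi,y'\rangle<\inf_{v\in\mathcal K}\langle\phi,v\rangle$ for some $\phi$, with $\phi\in L^2$ in case a) and $|\phi|\le ce^{-\eta t}$ in case b). Define
\begin{equation*}
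\Psi(h):=\inf\{\langle\phi,v\rangle: v\in\G,\ R(D)v=0,\ v\ge h\},\qquad h\in\G.
\end{equation*}
This functional is sublinear, and is less than $+\infty$ by Step 2. It is finite at $-y^0$, and hence everywhere by subadditivity. The Hahn--Banach theorem gives a linear functional $\Phi\le\Psi$ with $\Phi(-y^0)=\Psi(-y^0)$. It is positive and agrees with $\phi$ on the solutions in $\G$.

On compactly supported functions, $\Phi$ is given by a vector $\mu$ of nonnegative measures. By cutting off, we find $\langle\mu,h\rangle\le\Phi(h)$ for all nonnegative $h\in\G$. Moreover, $\langle\mu,h\rangle=\Phi(h)$ for all $h\in\Sw$. Indeed, by F2) some element of $\Sw$ dominates $(1+t)|h|$, so the part of $h$ beyond time $T$ contributes $O(1/T)$ to both sides. Consequently $\nu:=\phi-\mu$ has the following properties:
\begin{itemize}
\item[M1)] $\langle\nu,v\rangle=0$ for all solutions $v\in\Sw$.
\item[M2)] $\langle\nu,v\rangle\ge0$ for all solutions $v\in\G$ that are nonnegative for large $t$.
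\item[M3)] $-\infty\le\langle\nu,y'\rangle<0$.
\end{itemize}
The last one holds because $\langle\phi,y'\rangle<\Psi(-y^0)=-\langle\mu,y^0\rangle\le\langle\mu,y'\rangle$.

We measure the sizes of $\nu$ and of a solution $v$ by the sequences, indexed by $j\ge0$,
\begin{equation*}
\beta_{ij}:=2^{j(w_i-\kappa)}\int_{2^j}^{2^{j+1}}|\nu_i|,\qquad \alpha_{ij}(v):=2^{-j(w_i+1-\kappa)}\int_{2^j}^{2^{j+1}}|v_i|\dt .
\end{equation*}
They belong to the following spaces:
\begin{equation}
\begin{array}{l|ccc}
&\text{case a)}&\text{case b), }i\in I_-&\text{case b), }i\in I_+\\\hline
\alpha_{i}(y')&\ell^2&\ell^1&\ell^\infty\\
\beta_{i}&\ell^2&\ell^\infty&\ell^1
\end{array}\label{eq:table}
\end{equation}
The first row follows, in this order, from $\I^{k_i}y_i\in L^2$, from $\int t^{k_i-1}y_i\dt<\infty$, and from \eqref{eq:plus}. For the first entry with $k_i\geq1$, use that $\I^{k_i}y_i\ge c\,2^{-j/2}\alpha_{ij}(y)$ on $[2^{j-2},2^{j-1}]$. In the second row, the contribution of $\phi$ clearly lies in the stated spaces. For $i\in I_-$, \eqref{eq:vdelta} gives
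\begin{equation*}
c\,\delta^{k_i}\int e^{-\delta t}\,\dd\mu_i\le\langle\mu,v^\delta\rangle\le\langle\phi,v^\delta\rangle ,
\end{equation*}
which we use with $\delta=2^{-j}$. The right-hand side is bounded in case b). In case a) it is at most $c'\int e^{-\delta t}|\phi|\dt$, a decreasing and square integrable function of $\delta$. For $i\in I_+$ we use $\langle\mu,\sigma^*\rangle<\infty$.

By Fatou's lemma, $\langle\nu,y'(\cdot+\theta)\rangle$ stays below a negative constant for small $\theta\ge0$. We convolve $\phi$ and $\mu$ with a smooth probability density supported on such $\theta$. This preserves M1)--M3) and \eqref{eq:table}, and Prop.~\ref{P:trace} now applies to $\nu$.

\medskip\noindent\emph{Step 4: The boundary term at infinity.}
Call a real or complex solution $v$ \emph{tame} if the sequences $\alpha_i(v)$ lie in the spaces of the first row of \eqref{eq:table}. For such $v$, and with $v_\theta:=v(\cdot+\theta)$, define
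\begin{equation}
F_v(\theta):=\lim_{j\to\infty}m_j(v_\theta)=m_0(v_\theta)+\sum_{j\ge0}\big(m_{j+1}(v_\theta)-m_j(v_\theta)\big),\qquad\theta\in\R.\label{eq:F}
\end{equation}
If $j\ge1$ and $2^j\ge2|\theta|$, then \eqref{eq:trace} bounds the $j$th term by
\begin{equation}
c\sum_i(\beta_{ij}+\beta_{i,j+1})\sum_{l=j-1}^{j+2}\alpha_{il}(v),\label{eq:summ}
\end{equation}
which is summable in $j$. Hence the limit exists locally uniformly in $\theta$, and $F_v$ is continuous. It depends linearly on $v$, and only on the values of $v$ at large times. The map $v\mapsto F_v$ commutes with shifts and with convolution by test functions. By \eqref{eq:lagr} and M1), it vanishes on $\Sw$. Estimating the remaining terms of \eqref{eq:F} by \eqref{eq:lagr} and \eqref{eq:trace} shows that $F_v$ grows at most polynomially as $\theta\to+\infty$. The same is true as $\theta\to-\infty$ if $v$ is a solution on $\R$ that vanishes for $t\le0$.

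Let $F:=F_{y'}$. For large $t$, the derivative of $p(t)\T\xi_{y'}(t+\theta)$ is an integrable function minus the nonnegative function $\mu\T y_\theta$. This product therefore has a limit in $[-\infty,\infty)$, which must equal the finite limit $F(\theta)$ of its means. In particular,
\begin{equation}
F(0)=\langle\nu,y'\rangle<0,\qquad F(\theta-\theta')=\lim_{t\to\infty}p(t+\theta')\T\xi_{y'}(t+\theta).\label{eq:neg}
\end{equation}
Every matrix $(F(\theta_k-\theta'_l))_{k,l}$ thus has rank at most $d$, so the translates of $F$ span a finite dimensional space. A continuous function with this property is an exponential polynomial \cite{AK}. By the growth bound, $F$ has no exponents with positive real part.

\emph{Claim.} Let $\omega\in\R$, and let $\rho$ be a tame solution on $\R$ that vanishes for $t\le0$ and satisfies
\begin{equation}
\int t^ke^{-\ii\omega t}\rho_i\dt=0,\qquad i\in I_-,\quad 0\le k<k_i.\label{eq:mom}
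\end{equation}
If $F_\rho$ is an exponential polynomial, then its exponents are imaginary and different from $\ii\omega$.

The exponents are imaginary because $F_\rho$ is polynomially bounded on $\R$. Let $\psi$ be a smooth probability density on $[1,2]$, and set $\psi_T(\theta):=T^{-1}\psi(\theta/T)e^{\ii\omega\theta}$. If $P(\theta)e^{\ii\omega\theta}$ is the part of $F_\rho$ with exponent $\ii\omega$, then
\begin{equation*}
F_{\psi_T*\rho}(0)=\int\psi_T(\theta)F_\rho(-\theta)\,\dd\theta=\int\psi(\theta)P(-T\theta)\,\dd\theta+o(1),\qquad T\to\infty .
\end{equation*}
To conclude that $P=0$, it is enough to show that the left-hand side tends to zero. We expand it as in \eqref{eq:F}. Since $\psi_T*\rho$ vanishes on $[0,T]$, so do $m_0$ and the terms with $2^{j+2}\le T$. The terms with $2^j\ge4T$ are bounded by \eqref{eq:summ} with $v=\rho$, so their sum tends to zero. At most four terms remain, and each is bounded by
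\begin{equation}
c\sum_i(\beta_{ij}+\beta_{i,j+1})\,T^{-(w_i+1-\kappa)}\int_0^{16T}|\psi_T*\rho_i|\dt .\label{eq:mid}
\end{equation}
For $i\in I_+$, the integral is $O(T^{w_i+1})$ and $\beta_{ij}\to0$. For $i\in I_-$, write $\rho_i=(D-\ii\omega)^{k_i}H_i$ with $H_i=0$ for $t\le0$. By \eqref{eq:mom}, $|H_i|\le\I^{k_i}|\rho_i|$. If $k_i\ge1$, this gives $|H_i(t)|\le c\sum_{2^{j+1}\ge t}2^{-j\kappa}\alpha_{ij}(\rho)=o(t^{-\kappa})$ for large $t$. Hence $\int_0^{16T}|H_i|\dt=o(T^{1-\kappa})$, and the same bound follows directly from $\alpha_i(\rho)\in\ell^2$ if $k_i=0$. Since $\|(D-\ii\omega)^{k_i}\psi_T\|_1=cT^{-k_i}$, the integral in \eqref{eq:mid} is $o(T^{w_i+1-\kappa})$. As $\beta_i$ is bounded, the claim follows.

\medskip\noindent\emph{Step 5: One frequency at a time.}
Fix a nonprincipal ultrafilter on the sequence $\epsilon=1/N$. For each $\omega\in\R$, let $\gamma^\omega$ be the limit of $\epsilon f(\ii\omega+\epsilon)$ along this ultrafilter. By \eqref{eq:f}, $\gamma^\omega$ vanishes on $I_-$, and the rational vector $e(\zeta):=(\zeta-\ii\omega)\tilde R(\zeta)f(\zeta)$ is regular at $\ii\omega$, with value $\tilde R(\ii\omega)\gamma^\omega$. Define
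\begin{equation*}
v^\omega:=Q+\frac{\Delta\,\big(\gamma^\omega+\tilde R^+(e-\tilde R\gamma^\omega)\big)}{\zeta-\ii\omega},\qquad \sigma^\omega(t):=\operatorname{Res}_{\zeta=\ii\omega}v^\omega(\zeta)e^{\zeta t}.
\end{equation*}
The vector $v^\omega$ is rational, and $Rv^\omega=R\hat y'$ is a polynomial. For $i\in I_-$ we have $v_i^\omega=Q_i+O((\zeta-\ii\omega)^{k_i})$. Thus $\sigma^\omega$ is a tame solution that vanishes on $I_-$, and
\begin{equation}
\sigma_i^\omega=e^{\ii\omega t}\Big(\gamma_i^\omega\frac{t^{w_i}}{w_i!}+\text{lower powers}\Big),\qquad\gamma_i^\omega=\lim\epsilon^{w_i+1}\hat y_i(\ii\omega+\epsilon),\qquad i\in I_+.\label{eq:lead}
\end{equation}
The function $F_{\sigma^\omega}$ is a polynomial multiple of $e^{\ii\omega\theta}$, and $F_{\sigma^\omega}(0)=\langle\nu,\sigma^\omega\rangle$.

Let $a$ be the monic polynomial of least degree that cancels the poles of $v^\omega$ in $\{\re\zeta\ge0\}\setminus\{\ii\omega\}$. Let $\chi$ be a test function supported in $(0,1)$ whose transform vanishes neither at $\ii\omega$ nor at an exponent of $F$. Define $\rho$ by $\hat\rho=\hat\chi\,a\,(\hat y'-v^\omega)$. Since $R\hat\rho=0$, this is a smooth solution on $\R$ that vanishes for $t\le0$. For large $t$, it equals $(a(D)\chi)*(y'-\sigma^\omega)$ plus a decaying exponential polynomial solution. Hence $\rho$ is tame, and
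\begin{equation*}
F_\rho=(a(D)\chi)*(F-F_{\sigma^\omega}).
\end{equation*}
Condition \eqref{eq:mom} holds because $\hat\rho_i(\ii\omega+\epsilon)=o(\epsilon^{k_i-1})$ for $i\in I_-$. The convolution removes neither the exponent $\ii\omega$ nor any exponent of $F$ with negative real part. The claim therefore shows that $F$ has only imaginary exponents, and that $F_{\sigma^\omega}$ is its part with exponent $\ii\omega$. If $I_+$ is empty, all $\sigma^\omega$ vanish. Then $F=0$, contrary to \eqref{eq:neg}. This settles case a).

In case b), let $\omega\notin\Omega$. The columns of $R$ in $I_+$ do not lose rank at $\ii\omega$. In Smith coordinates for these columns, only free entries of $\sigma^\omega$ are therefore nonzero. Cutting them off gives a solution that vanishes on $I_-$, vanishes for $t\le0$, and equals $\sigma^\omega$ for $t\ge1$. The claim yields $F_{\sigma^\omega}=0$. We have shown that
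\begin{equation}
F(0)=\sum_{\omega\in\Omega}\langle\nu,\sigma^\omega\rangle,\qquad\langle\nu,\sigma^\omega\rangle=0\quad(\omega\notin\Omega).\label{eq:dec}
\end{equation}

\medskip\noindent\emph{Step 6: Positivity.}
The group $\Gamma$ has a finite basis over $\mathbb Z$. Let $K(t)=\sum_{\omega\in\Gamma}K_\omega e^{\ii\omega t}\ge0$ be the product of the Fej\'er kernels of order $N$ at the basis frequencies. The sum is finite, and each $K_\omega$ tends to $1$ as $N\to\infty$. Put $\sigma:=\re\sum_\omega K_\omega\sigma^\omega\in\G$. By \eqref{eq:lead}, the coefficient of $t^{w_i}/w_i!$ in $\sigma_i$ is
\begin{equation*}
\lim\epsilon^{w_i+1}\int_0^\infty K(t-\theta)e^{-\epsilon\theta}y_i(\theta)\,\dd\theta\ge0,\qquad i\in I_+ .
\end{equation*}
Hence $\sigma+\delta\sigma^*$ is nonnegative for large $t$, for every $\delta>0$. By M2) and \eqref{eq:dec},
\begin{equation*}
0\le\langle\nu,\sigma\rangle=\re\sum_{\omega\in\Omega}K_\omega\langle\nu,\sigma^\omega\rangle\longrightarrow F(0),\qquad N\to\infty .
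\end{equation*}
This contradicts \eqref{eq:neg} and completes the proof.
\end{proof}

\subsection{Density and convergence}
The previous results are now combined in an induction over the constraints and the gaps.

\begin{proposition}\label{P:ind}
Let $Z(R)\subset Z$, and let $r$ be the right endpoint of a gap. Every nonnegative solution $y\in\Sw_r$ of $R$ is a limit in $\Sw_r$ of nonnegative solutions in $\E_r$.
\end{proposition}
\begin{proof}
We use induction on the number of columns of $R$ plus the number of gaps to the left of $r$. Without columns there is nothing to prove. Let $(r',r)$ be the gap ending at $r$, and apply Prop.~\ref{P:alt}.

Suppose that the second alternative holds. If $r'=-\infty$, then $y=0$. Otherwise we apply Prop.~\ref{P:crit}~b) to $e^{-r't}y$ and $R(\cdot+r')$, with $\eta<r-r'$. By F3), $y$ is a limit in $\Sw_r$ of functions $e^{r't}(\sigma+\rho)$, with $\sigma$ and $\rho$ as described there. By P3), $e^{r't}\sigma\in\E_r$. We eliminate the entries in $I_+$ as in \eqref{eq:elim}. The other entries of $e^{r't}\rho$ form a nonnegative solution of $R_{22}$ in $\Sw_{r'}$. By the induction hypothesis and Prop.~\ref{P:lift}, $e^{r't}\rho$ is a limit in $\Sw_{r'}$ of solutions $e^{r't}\rho^k\in\E_{r'}$ that are nonnegative outside $I_+$. On $I_+$, the entries of $\sigma+\rho$ are bounded away from zero. Hence $\sigma+\rho^k\ge0$ for large $k$, as required.

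Suppose that the first alternative holds, and let $I$ index the nonzero entries of $g$. We eliminate these entries. The induction hypothesis and Prop.~\ref{P:lift} give solutions $y^k\in\E_r$ that converge to $y$ in $\Sw_r$ and are nonnegative outside $I$. It remains to correct the entries in $I$. We multiply all functions by $e^{-rt}$, so that $r=0$, and denote the point chosen in the gap by $-\delta_0$. For $i\in I$ and $0<\delta\le\delta_0$, the value $g_i(-\delta)$ is bounded below by a constant times a fixed power of $\delta$. Applying F2) to $y^k-y$ thus gives series
\begin{equation*}
h^k=\sum_{j\ge1}c_j^k\,g(-\delta_j)e^{-\delta_jt},\qquad c_j^k\ge0,\quad c_1^k>0,
\end{equation*}
such that $h^k\to0$ in $\Sw$ and $y_i^k+h_i^k>0$ on $[0,\infty)$ for $i\in I$.

To obtain admissible exponents, we replace $e^{-\delta_jt}$ by
\begin{equation*}
f_{j,N}(t):=e^{-\delta_0t}\big(1+(\delta_0-\delta_j)t/N\big)^N .
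\end{equation*}
These functions increase with $N$ and converge to $e^{-\delta_jt}$ in $\Sw$. Expanding $g$ at $-\delta_0$ shows that, uniformly in $t$,
\begin{equation*}
g(D)f_{j,N}=f_{j,N}\,\big(g(\lambda(t))+O(1/N)\big),\qquad\lambda(t):=-\delta_0+\frac{\delta_0-\delta_j}{1+(\delta_0-\delta_j)t/N}\in[-\delta_0,-\delta_j].
\end{equation*}
For fixed $j$ and large $N$, this is a nonnegative solution in $\E_r$. Now fix $k$. By truncating the series, we find nonnegative solutions $h^{k,N}\in\E_r$ that converge to $h^k$ in $\Sw$ and satisfy $h_i^{k,N}\ge cf_{1,N}$ for $i\in I$, with $c$ independent of $N$. All exponents of $y^k$ have real part at most $-\delta_0$. Hence there is a time $t_k$ beyond which $y^k+h^{k,N}\ge0$ for all large $N$. On $[0,t_k]$ the same holds by uniform convergence and strict positivity. Taking $N$ large and then $k$ large concludes the induction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:dense}]
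Let $z$ be feasible. After multiplication by a factor slightly below one, the constraints outside $\mathcal A$ hold with a uniform margin. We split $z$ into its positive and negative parts and smooth both. We may thus assume that $z=z^+-z^-$, with $z^\pm$ smooth, nonnegative, and square integrable. With $y:=-C_{\mathcal A}z$, the triple $(z^+,z^-,y)$ is a nonnegative solution of the polynomial matrix that expresses the dynamics and the definition of $y$. Prop.~\ref{P:crit}~a) approximates it in $L^2$ by nonnegative solutions in $\Sw$. Smoothing the triple and its approximations once more makes the convergence uniform. It therefore suffices to treat feasible $z\in\Sw$ with a margin outside $\mathcal A$.

The pair $(z,y)$ solves
\begin{equation*}
R(\zeta)=\begin{pmatrix}\zeta I_n-A&-B&0\\C_{x,\mathcal A}&C_{u,\mathcal A}&I_{|\mathcal A|}\end{pmatrix}.
\end{equation*}
The columns of $z$, together with the columns of $y$ in a set $S$, have rank $|S|+\operatorname{rank}P_{\mathcal A\setminus S}(\zeta)$. If $z$ is eliminated as in \eqref{eq:elim}, then $Z(R_{22})\subset Z$, and $R_{11}$ loses rank only on $Z$. Prop.~\ref{P:ind} and Prop.~\ref{P:lift} with $r=0$ give trajectories in $\E$ that satisfy the constraints in $\mathcal A$ and converge to $z$ in $\Sw$. Because of the margin, they are eventually feasible.
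\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:main}]
The convex function $J_\infty$ is continuous on $\ri\F$. Given $x_0\in\ri\F$ and $\epsilon>0$, choose a simplex in $\ri\F$ that is a relative neighborhood of $x_0$ and on which $|J_\infty-J_\infty(x_0)|\le\epsilon$. We apply Thm.~\ref{T:dense} to the optimal trajectories starting at its vertices. The initial states of the approximations lie in $\F$, and they approach the vertices because $|x(0)|^2\le2\|x\|_2\|Ax+Bu\|_2$ for square integrable trajectories. For good enough approximations, their convex hull is still a relative neighborhood of $x_0$, and their costs are at most $J_\infty(x_0)+2\epsilon$. By A3) and convexity, $J_s\le J_\infty+3\epsilon$ on a relative neighborhood of $x_0$ for all large $s$. This proves the statements on $J_s$.

The minimizer $z^*$ of \eqref{eq:Jinf} is the element of least norm in a closed convex set. Every feasible $z$ starting at $x_0$ therefore satisfies
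\begin{equation}
\tfrac12\|z-z^*\|_2^2\le\tfrac12\|z\|_2^2-J_\infty(x_0),\label{eq:proj}
\end{equation}
which gives the convergence of the minimizers.

For the lower bounds we use weak compactness, as in \cite{MD2}. The minimizers of \eqref{eq:low} are bounded in $L^2$, and a weak limit point $z$ satisfies the constraints of \eqref{eq:low} for every $s$. Let $\lambda$ be a point from P2). By F1), every test function $\varphi$ on $[0,\infty)$ is a limit in $\Sw$ of functions $P(t)e^{\lambda t}$ with $P$ polynomial. Likewise, $\varphi^2$ is a limit of nonnegative functions $(P(t)e^{\lambda t/2})^2$. Hence $z$ is feasible and starts at $x_0$, so that $J_\infty(x_0)\le\frac12\|z\|_2^2\le\lim_s\tilde J_s(x_0)$. The functions $\tilde J_s$ are convex and finite on $\F$, and thus continuous on $\ri\F$. Dini's theorem gives uniform convergence on compact subsets.
\end{proof}

The result carries over to the MPC scheme of \cite{MD1}. Since $V_s$ is shift-invariant, the tail of a plan remains feasible at the next sampling instant, and the closed-loop cost is at most $J_s(x_0)$. By \eqref{eq:proj}, the closed-loop trajectory is within $(2J_s(x_0)-2\tilde J_s(x_0))^{1/2}$ of $z^*$ in $L^2$, for every sampling period. Under A1)--A3), this bound tends to zero for all $x_0\in\ri\F$.

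\subsection{Role of the assumptions}
The relative interior cannot be replaced by $\F$. For $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, $x_1\le1$, and $x_0=(1/2,1)$, the constraints force $u=-1$ on $[0,1]$, which no decaying exponential polynomial can do. The following examples concern the remaining assumptions.

\begin{proposition}\label{P:ex}
1) There are a controllable plant with the single constraint $u\ge0$ and an interior point of $\F$ at which the Laguerre basis $t^ke^{-2t}$ gives $J_\infty<\lim_sJ_s<\infty$.\\
2) There is a problem \eqref{eq:Jinf} with the following property. If a basis fulfills A1) and A2), and $J_s$ is eventually finite at each interior point of $\F$, then $-1+\ii k$ is a pole for every even $k\ge2$.\\
3) There is a controllable plant with a second-order cone as state constraint set such that, at an interior point of $\F$, $J_s=\infty$ for every basis fulfilling A2).
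\end{proposition}
\begin{proof}
1) Let $\dot x_1=-x_1+u$ and $\dot x_2=u$, so that $\F=\{x_2\le0\}$. Take $x_0=(-1-\epsilon,-1)$ with $0<\epsilon<1/18$. The input $u=e^{-t}$ shows that $J_\infty\le9/8$. An input in the span of the basis produces a state in that span exactly when
\begin{equation*}
\int_0^\infty u\dt=1,\qquad\int_0^\infty e^tu\dt=1+\epsilon .
\end{equation*}
By F1), the inputs $(P(t)e^{-t})^2$ approximate squares of test functions in $\Sw_{-1}$. The ratio of the two integrals therefore takes values on both sides of $1+\epsilon$, and a nonnegative combination meets both conditions. Thus $J_s$ is eventually finite. On the other hand, the two conditions imply $\int tu\dt\le\epsilon$, and hence $\int_0^{2\epsilon}u\dt\ge1/2$. The Cauchy--Schwarz inequality gives $J_s\ge1/(16\epsilon)>9/8$ for all $s$.

2) In the variables $\xi=e^tx$ and $v=e^tu$, consider
\begin{equation*}
\dot\xi_1=-\xi_2,\quad\dot\xi_2=\xi_1,\quad\dot\xi_3=0,\quad\dot\xi_4=\xi_3-v,\qquad v\ge0,\quad v\ge\xi_1,\quad\xi_4\ge0 .
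\end{equation*}
This defines a time-invariant problem in $(x,u)$ with $b=0$. The function $h:=\max(\cos t,0)$ has mean $1/\pi$. The input $v=\max(\xi_1,0)$ thus shows that $x_0=(1,0,1/\pi+\delta,3)$ is an interior point of $\F$ for every $\delta>0$. Any feasible trajectory from $x_0$ has $v\ge h$ and $\int_0^tv\le3+(1/\pi+\delta)t$. Consequently
\begin{equation*}
\limsup_{\epsilon\downarrow0}\epsilon\,|\hat v(\epsilon+\ii k)-\hat h(\epsilon+\ii k)|\le\limsup_{\epsilon\downarrow0}\epsilon\,\big(\hat v(\epsilon)-\hat h(\epsilon)\big)\le\delta .
\end{equation*}
If $u\in V_s$ and $-1+\ii k$ is not a pole, the left-hand side is the modulus of the $k$th Fourier coefficient of $h$. For even $k\ge2$, it equals $1/(\pi(k^2-1))$. For smaller $\delta$, we conclude that $J_s(x_0)=\infty$.

3) Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with the constraints $x_1\ge0$, $x_3\ge0$, and $x_1x_3\ge2x_2^2$. The trajectory with $x_1=(1+t)^{-3/4}$ is square integrable and stays in the interior of this cone. By controllability, its initial state is an interior point of $\F$. Along every feasible trajectory from this state, $D^2(1/x_1)=(2x_2^2-x_1x_3)/x_1^3\le0$ as long as $x_1>0$. Hence $x_1(t)\ge1/(1+3t/4)$ for all $t$, which excludes exponential decay.
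\end{proof}

In the first example, the basis is complete and the upper approximation is feasible, yet its limit exceeds $J_\infty$ by an arbitrarily large factor as $\epsilon\to0$. The same lower bound holds for a finite-horizon problem with the terminal constraint $x(T)=0$, whatever the horizon. In the second example, the harmonics in P3) are needed although they are not zeros themselves.

\section{Conclusion}
For linear time-invariant plants with polyhedral constraints containing the origin, a suitable basis always closes the gap between the two approximations on the relative interior of the feasible set. Feasibility of the upper approximation need not be assumed. The poles of such a basis are the stable invariant zeros of the constraints active at the origin, one real pole in each gap, and harmonics whenever a real and a nonreal zero share their negative real part. Completeness of the basis alone is not enough, and the result does not extend to general convex constraints. How fast the gap closes when constraints are active at the origin is not addressed here.

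\end{document}
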